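# Random Swaps for Supermodular Assignment Bandits without Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online assignment of $L$ items to $L$ positions with semi-bandit feedback. Our only structural assumption is that the matrix of click probabilities is supermodular for some unknown order of the items and some unknown order of the positions. The matrix may have full rank, and no item or position has to be better than another. We give a polynomial-time local search, THIN, whose regret over $T$ iterations is $\tilde{\mathcal O}(L\sqrt T)$. This is minimax optimal up to logarithmic factors, and improves on the $\mathcal O(L^{3/2}\sqrt T)$ bound of combinatorial algorithms. THIN estimates neither order: its guarantee follows from a quantitative form of unimodality on the graph of swaps. The same near-optimal rate holds for splitting $L$ players into pairs under a symmetric supermodular reward. With $K<L$ positions, the regret is $\tilde{\mathcal O}(\sqrt{KLT})$ provided that clicks are also monotone in the items, as in the Position-Based Model.

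## 1. Introduction

A recommender system repeatedly assigns items to positions on a page and observes which items are clicked. In the *Position-Based Model* (PBM), item $i$ at position $k$ is clicked with probability $\rho_{i,k}=\theta_i\kappa_k$. Gauthier et al. (2021) observed that this model is *unimodal*: a local change improves every sub-optimal recommendation. Their algorithm, GRAB, uses this property to reach an $\mathcal O(L/\Delta\,\log T)$ regret, where $\Delta$ is a reward gap, without knowing which positions are best.

Their work raises two questions. First, how fast is local search? Unimodality promises one improving neighbor, which may be hard to find and barely better. Accordingly, the analysis of GRAB pays a lower-order term for every permutation. Second, to which user behaviors and combinatorial problems does the approach extend?

Swaps help under PBM because $\boldsymbol\rho$ is *supermodular*, and this property has nothing to do with some items being better than others. Suppose that item $i$ has a hidden style $\theta_i$, that position $k$ suits a hidden style $\kappa_k$, and that $\rho_{i,k}=\varphi(\theta_i-\kappa_k)$ for an unknown concave function $\varphi$. The matrix is supermodular, but which of two items gets more clicks depends on where they are shown. Algorithms that sort items by comparing their clicks do not apply.

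We prove that supermodularity alone makes local search nearly optimal for full assignments. Our contributions are the following.

- With as many positions as items, THIN (*Transpositions with Halving In the Neighborhood*) has regret $\tilde{\mathcal O}(L\sqrt T)$ on every matrix that is supermodular for unknown orders. With $K<L$ positions and clicks monotone in the items, its regret is $\tilde{\mathcal O}(\sqrt{KLT})$ (Theorem 1).
- The rate $\tilde{\mathcal O}(L\sqrt T)$ extends to pairing $L$ players under a symmetric supermodular reward, again without monotonicity (Theorem 2).
- These rates are optimal up to logarithms for $T\ge L$. Unimodality alone would not give them, since it is compatible with a regret of $\Omega(L^{3/2}\sqrt T)$ (Theorem 3).

Section 2 reviews earlier work and Section 3 gives the setting. Section 4 describes THIN, which is analyzed in Section 5. Section 6 treats pairings and lower bounds.

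*Table 1.* Gap-free regret bounds when $K=L$.

| Algorithm | Handled setting | Regret |
|---|---|---|
| THIN (this paper) | supermodular, both orders unknown | $\tilde{\mathcal O}(L\sqrt T)$ |
| OSMD (Audibert et al., 2014) | any matrix | $\mathcal O(L^{3/2}\sqrt T)$ |
| FTRL-PBM (Chen et al., 2022) | PBM, adversarial clicks | $\mathcal O(L^{3/2}\sqrt T)$ |
| RecurRank (Li et al., 2019) | ranked items, known order of positions | $\tilde{\mathcal O}(L^{3/2}\sqrt T)$ |
| TopRank (Lattimore et al., 2018) | ranked items, known order of positions | $\tilde{\mathcal O}(L^{2}\sqrt T)$ |

## 2. Related Work

Table 1 gathers the gap-free guarantees closest to ours.

Unimodal bandit algorithms (Combes & Proutière, 2014) explore around a current best arm, the *leader*. GRAB and UniRank (Gauthier et al., 2021; 2022) apply this principle to ranking and have gap-dependent guarantees. We take from them the idea of testing swaps around a leader.

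TopRank and RecurRank cover several click models, but need an attractiveness order on the items and a known order on the positions. For stochastic PBM, the best gap-free upper bound we know of is $\mathcal O(K\sqrt{LT})$, against a lower bound of $\Omega(\sqrt{KLT})$ (Lattimore et al., 2018). The $\Omega(K\sqrt{LT})$ bound of Chen et al. (2022) concerns their adversarial model, in which click matrices are arbitrary.

Structured matching bandits have been studied at rank one (Sentenac et al., 2021; Gaudel & Rodet, 2022), at low rank (Tang et al., 2026), and with binary types and a known reward function (Johari et al., 2018; Eichhorn et al., 2022). Croissant (2025) learns optimal transport through linear bandits, relying on regularity of the cost over known spaces. In our setting, both the locations and the cost are unknown.

Supermodular matrices are the negatives of Monge matrices (Burkard et al., 1996). They underlie assortative matching (Becker, 1973) and one-dimensional optimal transport. Hütter et al. (2020) study their offline estimation under unknown orders. Olesker-Taylor (2025) analyzes sorting by random compare-and-swap steps, with exact comparisons on an array whose order is known.

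Finally, the schedule of THIN adapts successive halving (Karnin et al., 2013) and Hyperband (Li et al., 2018). It resolves conflicts with random labels, as in Luby (1986).

## 3. Learning to Assign in a Semi-Bandit Setting

Write $[n]=\{1,\dots,n\}$. An instance has $L\ge2$ items, $K\le L$ positions and an unknown matrix $\boldsymbol\rho\in[0,1]^{L\times K}$. At iteration $t$, the algorithm displays distinct items $\boldsymbol a(t)=(a_1(t),\dots,a_K(t))$. For each position $k$ it observes $c_k(t)\in[0,1]$, whose mean given the past and $\boldsymbol a(t)$ is $\rho_{a_k(t),k}$. Clicks at different positions may be dependent. With $\mu_{\boldsymbol a}=\sum_k\rho_{a_k,k}$ and $\mu^*=\max_{\boldsymbol a}\mu_{\boldsymbol a}$, the regret is

$$R(T)=T\mu^*-\mathbb E\Big[\sum_{t=1}^T\mu_{\boldsymbol a(t)}\Big].$$

### 3.1. Modeling Assumption

**Assumption 1 (Hidden Supermodularity).** *There are numberings of the items and of the positions, both unknown to the algorithm, such that*

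$$\rho_{i,k}+\rho_{i',k'}\ge\rho_{i,k'}+\rho_{i',k}\qquad\text{for all } i<i',\ k<k'. \tag{1}$$

*If $K<L$, we further require $\rho_{i,k}$ to be non-increasing in $i$. If $K=L$, nothing else is required.*

Every PBM satisfies Assumption 1. When $K=L$, so does every matrix $\rho_{i,k}=f_i+h_k+\varphi(\theta_i-\kappa_k)$ with $\varphi$ concave. The class has non-empty interior, so it has $LK$ degrees of freedom. Ties and multiple optimal recommendations are allowed.

The analysis uses the hidden numberings. If $K<L$, we add virtual positions $K+1,\dots,L$, which hold the undisplayed items and whose clicks are $0$. By the monotonicity requirement, the resulting $L\times L$ matrix still satisfies (1). A recommendation is then a set of $L$ *placements* $p=(i,k)$ that uses each item and each position once.

### 3.2. Relation with Unimodality

Let $p=(i,k)$ and $q=(i',k')$ be two placements of a recommendation, with $i<i'$. *Swapping* them produces $(i,k')$ and $(i',k)$, for a gain of

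$$g(p,q)=g(q,p)=\rho_{i,k'}+\rho_{i',k}-\rho_{i,k}-\rho_{i',k'}\in[-2,2].$$

We say that $p$ and $q$ *cross* if $k>k'$.

A *cell* is a pair $z=(u,v)\in[L-1]\times[\min(K,L-1)]$. Its weight is

$$w_z=\rho_{u,v}-\rho_{u+1,v}-\rho_{u,v+1}+\rho_{u+1,v+1}\ge0 .$$

By telescoping, the weights sum to at most $2$. Let $\mathrm{Box}(p,q)$ be the set of cells with $i\le u<i'$ and $\min(k,k')\le v<\max(k,k')$. For a given recommendation, each cell defines two sets of placements,

$$A_z=\{(i,k): i\le u,\ k>v\},\qquad B_z=\{(i,k): i>u,\ k\le v\},$$

and we put $d_z=\min(|A_z|,|B_z|)$ and $M_z=\max(|A_z|,|B_z|)$. Thus $(p,q)\in A_z\times B_z$ exactly when $p$ and $q$ cross, $p$ has the smaller item, and $z\in\mathrm{Box}(p,q)$.

The next identities are classical (see Tchen, 1980; Burkard et al., 1996).

**Lemma 1.** *Under Assumption 1, the following hold for every recommendation $\boldsymbol a$.*

1. *$g(p,q)=\pm\sum_{z\in\mathrm{Box}(p,q)}w_z$, with sign $+$ if $p$ and $q$ cross and $-$ otherwise.*
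2. *$|B_z|-|A_z|=v-u$, and $\mu^*-\mu_{\boldsymbol a}=\sum_zw_zd_z$.*
3. *Swapping a crossing pair lowers $|A_z|$ and $|B_z|$ by one on its box, and changes them nowhere else.*

A sub-optimal recommendation therefore has a cell with $w_zd_z>0$, and every pair in $A_z\times B_z$ is an improving swap. This is unimodality on the graph of all swaps, up to ties between optimal recommendations. What remains is to find such swaps cheaply and to show that they make fast progress.

## 4. THIN Algorithm

THIN keeps a leader $\tilde{\boldsymbol a}$ and works in stages. In each stage it considers the complete graph whose vertices are the leader's placements, so that an edge is a swap. It first tests many edges coarsely and discards the harmful ones. It then tests fewer edges more accurately, until only a matching is left. Disjoint swaps are tested simultaneously.

The parameters are

$$\lambda=\log_2(2LT),\qquad \Lambda=\lceil64\log(2KT)\rceil,\qquad J=\max\Big\{0,\Big\lceil\log_2\big(\lambda^{-5/2}\sqrt{KT/L}\big)\Big\rceil\Big\}.$$

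We also write $\varepsilon_j=2^{-j}$, $\delta=\varepsilon_J$ and $\ell=1+\lceil\log_2L\rceil$.

**Algorithm 1 (THIN).** Start from any leader $\tilde{\boldsymbol a}$ and repeat the following stage.

1. Draw a depth $D\in\{0,\dots,J\}$ with $\mathbb P(D\ge j)=2^{-j}$. Let $E$ be the set of all edges, and give each edge an independent uniform label in $[0,1]$.
2. For each level $j=0,\dots,D$:
   - **Thin.** Keep an edge of $E$ only if, at each of its two endpoints, its label is among the $2^{D-j}$ smallest labels of the incident edges of $E$.
   - **Split.** Greedily partition $E$ into $2^{D-j+1}-1$ matchings, some possibly empty.
   - **Test.** Display $\tilde{\boldsymbol a}$ for $\Lambda4^j$ iterations. For each matching, display $\tilde{\boldsymbol a}$ with the swaps of that matching for $\Lambda4^j$ iterations.
   - **Discard.** For each $e\in E$, estimate its gain $\hat g(e)$ from the four relevant click averages of this level. Remove $e$ if $\hat g(e)\le-\varepsilon_j/2$.
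3. Apply to $\tilde{\boldsymbol a}$ every swap $e\in E$ whose last estimate satisfies $\hat g(e)\ge\varepsilon_D/2$.

After thinning at level $j$, the maximum degree is at most $2^{D-j}$. The greedy partition therefore exists, and $E$ is a matching at level $D$.

**Remark 1 (Horizon).** If $T$ is unknown, restarting with doubling horizons changes the regret bound by a constant factor.

**Remark 2 (Algorithmic Complexity).** A stage of $\tau$ iterations takes $\mathcal O(L^2\log L+L\tau)$ time. Only the leader is remembered between stages.

## 5. Theoretical Analysis

The proof has three steps. We bound the cost of a stage and the probability that it applies a given swap. We then build a potential that no improving swap can increase. Finally, we show that a leader with gap $\Delta$ loses about $\Delta^2/L$ of this potential per stage.

**Theorem 1 (Upper Bound on the Regret of THIN).** *There is a universal constant $C$ such that, on every instance satisfying Assumption 1,*

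$$R(T)\le C\sqrt{KLT}\,\log^{9/2}(2LT).$$

*In particular, if $K=L$, then $R(T)\le CL\sqrt T\log^{9/2}(2LT)$ for every matrix that satisfies (1) for some numbering of its rows and columns.*

Call a click average of level $j$ *accurate* if its error is less than $\varepsilon_j/8$. The *accurate run* is the run of THIN in which every inaccurate average is replaced by the true mean. We continue it beyond iteration $T$.

Lemmas 2 to 4 concern one stage of the accurate run, conditionally on the past. In them, $\Delta=\sum_zw_zd_z$ is the gap of the leader. Their proofs are in the appendix.

The first lemma measures the competition that a swap faces. For a placement $p$, let

$$\deg_j(p)=|\{q\ne p: g(p,q)\ge-2\varepsilon_j\}|.$$

For a pair with $g(p,q)\ge\delta$, let $D(p,q)$ be the least $j$ such that $\varepsilon_j\le g(p,q)$, and let

$$\Gamma(p,q)=\sum_{j=0}^{D(p,q)}2^j\big(\deg_j(p)+\deg_j(q)\big).$$

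**Lemma 2 (One Stage).**

1. *The applied swaps are disjoint and have positive gains.*
2. *The length $\tau$ of the stage depends only on $D$. It is at most $4\Lambda/\delta^2$, and its mean $\bar\tau$ lies in $[2\Lambda/\delta,\,8\Lambda/\delta]$. The expected regret of the stage is at most $\bar\tau\Delta+4\Lambda K(J+1)^2$.*
3. *A swap with $g(p,q)\ge\delta$ is applied with probability at least $1/(4\Gamma(p,q))$.*

The gap itself is a poor measure of progress. Take $\rho_{i,k}=1-|i-k|/L$, put item $1$ at position $L$, and shift every other item by one position. The gap is close to $2$, but no swap gains more than $2/L$. A typical improving swap is useful for another reason: it cuts the long displacement into two shorter ones, which can then be repaired in parallel.

To reward such cuts, we share the gap among the placements and charge large shares more. Define

$$\alpha_z=w_z|B_z|/M_z,\qquad \beta_z=w_z|A_z|/M_z,$$

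with $0/0=1$. Define the *loads*

$$X(i,k)=\sum_{u\ge i,\ v<k}\alpha_{(u,v)},\qquad Y(i,k)=\sum_{u<i,\ v\ge k}\beta_{(u,v)}.$$

Let $\psi(s)=\int_0^s\log(1+r/\delta)\,dr$ for $s\ge0$, and $\psi(s)=0$ for $s<0$. The potential is

$$\Phi=\sum_{p\in\tilde{\boldsymbol a}}\big[\psi(X(p))+\psi(Y(p))\big].$$

For a crossing pair, let $\mathrm{dec}(p,q)$ be the decrease of this sum when $p$ and $q$ are swapped while $\alpha$ and $\beta$ are held fixed.

**Lemma 3 (Potential).** *We have $0\le\Phi\le3(J+1)\Delta$, and $\mathrm{dec}(p,q)\ge0$ for every crossing pair. During a stage, $\Phi$ decreases by at least the sum of $\mathrm{dec}(p,q)$ over the applied swaps.*

**Lemma 4 (Quantitative Unimodality).** *Let $\Delta_0=384K\ell\delta$, and let $\Phi'$ be the potential after the stage. If $\Delta\ge\Delta_0$, then*

$$\mathbb E[\Phi-\Phi']\ge\frac{10^{-11}\,\Delta^2}{L\ell^3(J+1)}.$$

*Proof of Theorem 1.* If $J=0$, then $KT\le L\lambda^5$, so $R(T)\le KT\le\sqrt{KLT}\,\lambda^{5/2}$. Assume now that $J\ge1$.

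At most $KT$ averages of real clicks are computed by iteration $T$. By the Azuma–Hoeffding inequality, each is inaccurate with probability at most $2e^{-\Lambda/32}$. The true run and the accurate run thus differ by iteration $T$ with probability at most $1/(2KT)$, which costs at most $1$ in regret. We now consider the accurate run.

Let $\Delta_r$ and $\Phi_r$ be the gap and the potential at the start of stage $r\ge1$, and let

$$V_r=\log\big(\Phi_r+3(J+1)\Delta_0\big).$$

By Lemma 3, $V_r$ is non-increasing. Its total decrease is at most $\log(1+K/\Delta_0)\le J+1$. When $\Delta_r\ge\Delta_0$, the concavity of the logarithm and Lemma 3 give

$$V_r-V_{r+1}\ge\frac{\Phi_r-\Phi_{r+1}}{6(J+1)\Delta_r}.$$

Taking conditional expectations, applying Lemma 4 and summing over $r$ yields

$$\sum_{r\ge1}\mathbb E\big[\Delta_r\mathbb 1\{\Delta_r\ge\Delta_0\}\big]=\mathcal O\big(L\ell^3(J+1)^3\big). \tag{2}$$

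Let $N$ be the number of stages started by iteration $T$. The event $\{r\le N\}$ is determined before stage $r$. Wald's identity and Lemma 2 give $\bar\tau\,\mathbb E[N]\le T+4\Lambda/\delta^2$, hence $\mathbb E[N]\le T\delta/(2\Lambda)+2/\delta$. Summing the regret of these $N$ stages and using (2),

$$
\begin{aligned}
R(T)&\le1+\mathcal O\big(\bar\tau L\ell^3(J+1)^3\big)+\mathbb E[N]\big(\bar\tau\Delta_0+4\Lambda K(J+1)^2\big)\\
&=\mathcal O\Big(\frac{\Lambda L\ell^3(J+1)^3}{\delta}+\delta KT\big(\ell+(J+1)^2\big)\Big).
\end{aligned}
$$

Each of $\Lambda$, $\ell$ and $J+1$ is $\mathcal O(\lambda)$, and $\delta$ is within a factor $2$ of $\lambda^{5/2}\sqrt{L/(KT)}$. Both terms are therefore $\mathcal O(\sqrt{KLT}\,\lambda^{9/2})$. □

### 5.1. Discussion

In the accurate run the leader never gets worse, and the proof bounds the sum of its gaps over time. The leader at iteration $T$ thus has expected gap $\tilde{\mathcal O}(\sqrt{KL/T})$. For $K=L$, an expected loss of $\epsilon$ per position is reached after $\tilde{\mathcal O}(\epsilon^{-2})$ iterations, with only a polylogarithmic dependence on $L$. When $L$ is large, most item–position pairs have never been displayed by then.

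Some extra condition is needed for local search when $K<L$. Take three items with rows $(2,0)/3$, $(3,3)/3$ and $(0,1)/3$, which satisfy (1). Displaying items $(2,3)$ earns $4/3$, and every single swap or replacement earns $1$. Yet displaying $(1,2)$ earns $5/3$.

THIN keeps exploring until the horizon, so Theorem 1 complements the logarithmic bound of GRAB rather than implying it. We have not optimized the constants or the logarithmic factors, and we report no experiments.

## 6. Pairings and Lower Bounds

In the *pairing problem* (Sentenac et al., 2021), an even number $L$ of players is split into pairs at each iteration. Each pair $\{i,k\}$ yields an observed reward in $[0,1]$ with conditional mean $\rho_{i,k}=\rho_{k,i}$. Regret is measured against the best pairing. An example is matchmaking in a game, where enjoyment is an unknown even concave function of the difference between two hidden skills.

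To run THIN, set $K=L$ and take the pairs of the leader as vertices. Join any two vertices by two edges, one for each other way of pairing their four players.

**Theorem 2 (Pairings).** *Let $\boldsymbol\rho\in[0,1]^{L\times L}$ be symmetric and satisfy (1), diagonal entries included, for some unknown numbering of the players. Then THIN has regret $\mathcal O\big(L\sqrt T\log^{9/2}(2LT)\big)$ on the pairing problem.*

**Theorem 3 (Lower Bounds).** *There is a universal constant $c>0$ such that, for $T\ge L\ge8$, every algorithm has regret at least*

1. *$c\sqrt{KLT}$ on some PBM instance;*
2. *$cL\sqrt T$ on some instance of Theorem 2;*
3. *$cL^{3/2}\sqrt T$ on some instance with $K=L$ in which a swap strictly improves every sub-optimal recommendation.*

The first bound is essentially that of Lattimore et al. (2018), who state it for $L\ge8K$. We include a proof because we need the case $K=L$. The third bound shows that Theorem 1 does not follow from the mere existence of improving swaps.

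## 7. Conclusion

For full assignments and for pairings, a supermodular reward with hidden orders can be learned at the rate $\tilde\Theta(L\sqrt T)$. Low rank and monotonicity are both unnecessary, and a local search over swaps attains this rate. Two cases remain open: $K<L$ without monotonicity, where longer exchanges are needed, and teams of more than two members.

## References

Audibert, J.-Y., Bubeck, S., and Lugosi, G. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 39(1), 2014.

Becker, G. S. A theory of marriage: Part I. *Journal of Political Economy*, 81(4), 1973.

Burkard, R. E., Klinz, B., and Rudolf, R. Perspectives of Monge properties in optimization. *Discrete Applied Mathematics*, 70(2), 1996.

Chen, C., Zhao, C., and Li, S. Simultaneously learning stochastic and adversarial bandits under the position-based model. *AAAI*, 2022.

Combes, R. and Proutière, A. Unimodal bandits: Regret lower bounds and optimal algorithms. *ICML*, 2014.

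Croissant, L. Linear bandits beyond inner product spaces, the case of bandit optimal transport. arXiv:2502.07397, 2025.

Eichhorn, M., Banerjee, S., and Kempe, D. Online team formation under different synergies. arXiv:2210.05795, 2022.

Gaudel, R. and Rodet, M. Unimodal mono-partite matching in a bandit setting. arXiv:2208.01511, 2022.

Gauthier, C.-S., Gaudel, R., Fromont, E., and Lompo, B. A. Parametric graph for unimodal ranking bandit. *ICML*, 2021.

Gauthier, C.-S., Gaudel, R., and Fromont, E. UniRank: Unimodal bandit algorithm for online ranking. *ICML*, 2022.

Hütter, J.-C., Mao, C., Rigollet, P., and Robeva, E. Estimation of Monge matrices. *Bernoulli*, 26(4), 2020.

Johari, R., Kamble, V., Krishnaswamy, A. K., and Li, H. Exploration vs. exploitation in team formation. arXiv:1809.06937, 2018.

Karnin, Z., Koren, T., and Somekh, O. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.

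Lattimore, T., Kveton, B., Li, S., and Szepesvári, C. TopRank: A practical algorithm for online stochastic ranking. *NeurIPS*, 2018.

Li, L., Jamieson, K., DeSalvo, G., Rostamizadeh, A., and Talwalkar, A. Hyperband: A novel bandit-based approach to hyperparameter optimization. *JMLR*, 18, 2018.

Li, S., Lattimore, T., and Szepesvári, C. Online learning to rank with features. *ICML*, 2019.

Luby, M. A simple parallel algorithm for the maximal independent set problem. *SIAM Journal on Computing*, 15(4), 1986.

Olesker-Taylor, S. A randomised approach to distributed sorting. arXiv:2502.05082, 2025.

Sentenac, F., Yi, J., Calauzènes, C., Perchet, V., and Vojnović, M. Pure exploration and regret minimization in matching bandits. *ICML*, 2021.

Tang, Z., Chen, W., and Xu, K. Match made with matrix completion: Efficient learning under matching interference. arXiv:2601.06982, 2026.

Tchen, A. H. Inequalities for distributions with given marginals. *Annals of Probability*, 8(4), 1980.

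---

Appendices A to C prove Lemmas 1 to 3. Appendix D gives two counting lemmas, from which Appendix E derives Lemma 4. Appendices F and G prove Theorems 2 and 3.

## A. Proof of Lemma 1

Part 1 follows by telescoping the weights over the box. Index pairs with $v>K$, which are not cells, would have weight zero.

For part 2, telescoping also gives

$$\rho_{i,k}=\rho_{i,L}+\rho_{L,k}-\rho_{L,L}+\sum_{u\ge i,\,v\ge k}w_{(u,v)}.$$

Hence $\mu_{\boldsymbol a}$ equals a constant plus $\sum_zw_zn_z$, where $n_z$ counts the placements with $i\le u$ and $k\le v$. We have

$$n_z=u-|A_z|=v-|B_z|=\min(u,v)-d_z.$$

The recommendation $\{(i,i):i\in[L]\}$ has $d_z=0$ for all $z$. It is therefore optimal, and the formula for the gap follows.

For part 3, the swap lowers $|A_z|$ by

$$(\mathbb 1\{i\le u\}-\mathbb 1\{i'\le u\})(\mathbb 1\{k>v\}-\mathbb 1\{k'>v\}),$$

which is the indicator of $z\in\mathrm{Box}(p,q)$. The difference $|B_z|-|A_z|$ does not change. □

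## B. Proof of Lemma 2

In the accurate run, $|\hat g-g|<\varepsilon_j/2$ at level $j$. This has three consequences:

- An applied swap has $g>0$.
- An edge with $g\ge0$ is never discarded. If it is tested at level $D$ and $g\ge\varepsilon_D$, it is applied.
- Every edge present at the start of level $j$ has $g\ge-2\varepsilon_j$. For $j=0$ this is because $|g|\le2$. For $j\ge1$ it is because the edge passed level $j-1$.

**Part 1.** This follows from the first point, since $E$ is a matching at level $D$.

**Part 2.** The length is $\tau=\sum_{j\le D}2^{D-j+1}\Lambda4^j\in[2\Lambda4^D,4\Lambda4^D]$, and $2^J\le\mathbb E[4^D]\le2^{J+1}$. This gives the claims on $\tau$.

A displayed matching contains at most $K$ swaps that involve a real position, and the other swaps have gain zero. An iteration of level $j$ thus has regret at most $\Delta+2K\varepsilon_j$. The second term sums to $4\Lambda K2^D$ over one level. Finally, $\mathbb E[(D+1)2^D]\le(J+1)^2$.

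**Part 3.** Condition on $D=D(p,q)$ and on the label $U$ of the edge $\{p,q\}$. The swap is applied unless the edge is thinned out.

It can be thinned out at endpoint $p$ and level $j$ only if at least $2^{D-j}$ of the edges counted by $\deg_j(p)$ have a smaller label. This set of edges is determined by the leader. By Markov's inequality, the event has probability at most $U2^{j-D}\deg_j(p)$.

Summing over levels and endpoints, the edge is thinned out with probability at most $U2^{-D}\Gamma$, where $\Gamma=\Gamma(p,q)$. The term $j=D$ of $\Gamma$ shows that $2^{-D}\Gamma\ge2$. Integrating over $U$, the edge survives with probability at least $2^D/(2\Gamma)$. The depth takes the required value with probability at least $2^{-D-1}$, which gives the claim. □

## C. Proof of Lemma 3

We have $\sum_pX(p)=\sum_z\alpha_z|A_z|=\sum_zw_zd_z=\Delta$, and likewise $\sum_pY(p)=\Delta$. Every load is at most $2$. Hence $0\le\Phi\le2\Delta\log(1+2/\delta)\le3(J+1)\Delta$.

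Let $p=(i,k)$ and $q=(i',k')$ cross, with $i<i'$. Put $s=X(p)$ and

$$
x_1=s-X(i',k)=\sum_{i\le u<i',\ v<k}\alpha_{(u,v)},\qquad
x_2=s-X(i,k')=\sum_{u\ge i,\ k'\le v<k}\alpha_{(u,v)}.
$$

By inclusion–exclusion, $X(q)\ge s-x_1-x_2$. The function $\psi$ is non-decreasing, with $\psi''(r)=\mathbb 1\{r>0\}/(r+\delta)$ for $r\neq0$. The $X$-part of the potential therefore decreases by at least

$$
\psi(s)+\psi(s-x_1-x_2)-\psi(s-x_1)-\psi(s-x_2)=\int_0^{x_1}\!\!\int_0^{x_2}\psi''(s-r-r')\,dr'\,dr\ge0. \tag{3}
$$

The $Y$-part is symmetric, with $s=Y(q)$, $y_1=s-Y(i,k')$ and $y_2=s-Y(i',k)$. Thus $\mathrm{dec}(p,q)\ge0$.

The applied swaps have positive gains, so they are crossing pairs. They are disjoint, so their effects add up while $\alpha$ and $\beta$ are fixed. By Lemma 1, they lower $|A_z|$ and $|B_z|$ by equal amounts. This cannot increase $|A_z|/M_z$ or $|B_z|/M_z$. Updating $\alpha$ and $\beta$ can therefore only lower $\Phi$ further. □

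We record a consequence of (3). Call a crossing pair *balanced* if $x_1,x_2\ge X(p)/32$ and $y_1,y_2\ge Y(q)/32$. Let $S=X(p)+Y(q)$. Restricting the integral in (3) to $[0,s/32]^2$ and using the Cauchy–Schwarz inequality, a balanced pair with $S\ge\delta$ satisfies

$$
\mathrm{dec}(p,q)\ge\frac1{1024}\Big(\frac{X(p)^2}{X(p)+\delta}+\frac{Y(q)^2}{Y(q)+\delta}\Big)\ge\frac{S^2}{1024(S+2\delta)}\ge\frac S{3072}. \tag{4}
$$

## D. Preliminaries to the Proof of Lemma 4

The *span* of a placement $(i,k)$ is the interval $[\min(i,k),\max(i,k)]$. For a placement $p$ and for a crossing pair $(p,q)$, let

$$M(p)=\min\{M_z:p\in A_z\cup B_z\},\qquad M(p,q)=\min\{M_z:z\in\mathrm{Box}(p,q)\}.$$

An empty minimum is $+\infty$. Finite values are positive integers.

**Lemma 5.** *For every $s\in[L]$,*

$$\sum_{p:\ s\in\mathrm{span}(p)}\frac1{M(p)}\le16\ell,\qquad\text{and}\qquad\sum_{\{p,q\}\text{ crossing}}\frac1{M(p,q)}\le48K\ell .$$

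*Proof.* Fix an integer $M\ge1$. Call a cell $z=(u,v)$ *light* if $M_z\le M$, and call its first coordinate $u$ a *light index*. By Lemma 1, a light cell has $|u-v|\le M$. Let $I(p)$ be the span of $p$ enlarged by $M$ on both sides. For a light cell $z=(u,v)$, two facts hold.

- If $p\in A_z\cup B_z$, then $u\in I(p)$. This follows from the definitions and $|u-v|\le M$.
- At most $8M$ placements satisfy $u\in I(p)$. Indeed, at most $2(2M+1)\le6M$ placements have a coordinate in $[u-M,u+M]$. Any other such placement has one coordinate on each side of this interval. It then belongs to $A_z\cup B_z$, which has at most $2M$ elements.

Suppose that $s\in\mathrm{span}(p)$ and $M(p)\le M$. Then $I(p)$ contains $s$ and a light index. It therefore contains the nearest light index at or below $s$, or the nearest one at or above $s$. There are at most $16M$ such placements.

Next consider the crossing pairs with $M(p,q)\le M$, written so that $(p,q)\in A_z\times B_z$ for a light cell $z$. Since $v\le K$ and $u\le K+M$, there are at most $K+M$ possible placements $p$ and at most $K$ possible placements $q$. If $M>K$, this gives at most $2KM$ pairs.

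If $M\le K$, we use that $I(p)$ and $I(q)$ share a light index. Take the first light index of each interval. The later of the two lies in both intervals, and we charge the pair to a placement whose first light index it is. Each of the at most $3K$ placements involved is charged at most $8M$ times. In both cases there are at most $24KM$ pairs.

Consequently, the $r$-th smallest value of $M(p)$ in the first sum is at least $r/16$. The $r$-th smallest value of $M(p,q)$ is at least $r/(24K)$. We conclude with $\sum_{r\le L}1/r\le\ell$ and $\sum_{r\le L^2}1/r\le2\ell$. □

For an interval $W\subseteq[L]$, the *cells of $W$* are those with $u,u+1,v,v+1\in W$. Let $w(W)$ be their total weight. Let $\deg_j(W)$ be the maximum of $\deg_j(p)$ over the placements whose span lies in $W$, or $0$ if there is none.

**Lemma 6.** *For every partition $\mathcal W$ of $[L]$ into intervals and every level $j$,*

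$$\sum_{W\in\mathcal W}\min\{w(W),2\varepsilon_j\}\,\deg_j(W)\le14\varepsilon_jL+2\Delta .$$

*Proof.* Write $\varepsilon=\varepsilon_j$ and $m(W)=\min\{w(W),2\varepsilon\}$. Drop the intervals with $\deg_j(W)=0$. In each remaining interval, choose a placement $p_W$ attaining the maximum. The left-hand side is the sum of $m(W)$ over the pairs $(W,q)$ with $q\ne p_W$ and $g(p_W,q)\ge-2\varepsilon$.

Fix $q$, and consider the intervals paired with it that lie entirely to the left of its span. Let $W_1$ be the leftmost one. The placements $p_{W_1}$ and $q$ do not cross, so their box has weight at most $2\varepsilon$ by Lemma 1. This box contains the cells of all the other intervals under consideration. Together with $m(W_1)\le2\varepsilon$, these intervals contribute at most $4\varepsilon$.

The intervals to the right of the span likewise contribute at most $4\varepsilon$. So do the at most two intervals that contain an endpoint of the span. Summing over $q$ gives $12\varepsilon L$.

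The remaining pairs contribute at most $\sum_Wm(W)n(W)$, where $n(W)$ counts the placements with one coordinate strictly on each side of $W$. For every cell $z$ of $W$, these placements belong to $A_z\cup B_z$. Hence

$$n(W)\le|A_z|+|B_z|=2d_z+|u-v|\le2d_z+|W|. \tag{5}$$

It follows that

$$m(W)n(W)\le2\varepsilon|W|+w(W)\,(n(W)-|W|)_+\le2\varepsilon|W|+2\sum_{z\text{ cell of }W}w_zd_z .$$

Summing over $W$ gives at most $2\varepsilon L+2\Delta$. □

## E. Proof of Lemma 4

For the analysis only, draw a random triple $(z,p,q)$ with $(p,q)\in A_z\times B_z$, according to

$$\mathbf P(z,p,q)=\frac{w_z}{\Delta M_z}.$$

This is a probability distribution because $|A_z||B_z|=d_zM_z$. We write $\mathbf E$ for its expectation and ignore triples of probability zero. The marginal of $(z,p)$ is $\alpha_z/\Delta$, and that of $(z,q)$ is $\beta_z/\Delta$.

Abbreviate $g=g(p,q)$, $\Gamma=\Gamma(p,q)$ and $S=X(p)+Y(q)$. Since $\alpha_{z'}+\beta_{z'}\ge w_{z'}$ for every cell $z'$ of the box, we have

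$$S\ge g. \tag{6}$$

Let $\gamma=\Delta/(384K\ell)$, so that $\gamma\ge\delta$. Lemmas 2 and 3, together with $g=\sum_{z\in\mathrm{Box}(p,q)}w_z$, give

$$
\mathbb E[\Phi-\Phi']\ge\sum_{\{p,q\}:\,g\ge\gamma}\frac{\mathrm{dec}(p,q)}{4\Gamma}=\frac\Delta4\,\mathbf E\Big[\mathbb 1\{g\ge\gamma\}\frac{M_z\,\mathrm{dec}(p,q)}{g\,\Gamma}\Big]. \tag{7}
$$

We now exclude three events, each of probability at most $1/8$.

**Small gains.** A crossing pair has probability at most $g/(\Delta M(p,q))$. By Lemma 5,

$$\mathbf P(g<\gamma)\le48K\ell\gamma/\Delta=1/8.$$

**Unbalanced pairs.** Given $p=(i,k)$, the cell $z=(u,v)$ has law $\alpha_z/X(p)$ on $\{u\ge i,\ v<k\}$. Let $F$ be the conditional distribution function of $u$. Since $u<i'$, we have $x_1\ge F(u)X(p)$. Moreover, $\mathbf P(F(u)<1/32\mid p)\le1/32$.

The same argument applies to $x_2$, using the upper tail of $v$ and $k'\le v$. It applies symmetrically to $y_1$ and $y_2$ given $q$. The pair is therefore unbalanced with probability at most $4/32=1/8$.

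**Heavy competition.** Let $Z=g\Gamma/(M_zS)$ if $g\ge\gamma$, and $Z=0$ otherwise. We show that

$$\mathbf E[Z]\le10^5L\ell^3(J+1)/\Delta. \tag{8}$$

A *window* is a dyadic interval of length $2,4,\dots,2^{\ell-1}$, intersected with $[L]$. The windows of a given length partition $[L]$. Assign each triple to the shortest window $W$ that contains the spans of both $p$ and $q$.

At least one of the two spans meets both halves of $W$. Otherwise, by minimality, they would lie in different halves, and $p$ and $q$ would not cross. So one of the spans contains the last point $s_W$ of the first half.

For a fixed placement $p$, the bounds $S\ge X(p)$ and $M_z\ge M(p)$ give

$$\sum_{z,q}\frac{w_z}{M_z^2S}\le\frac1{M(p)X(p)}\sum_{z:\,p\in A_z}\frac{w_z|B_z|}{M_z}=\frac1{M(p)} .$$

The symmetric bound holds for a fixed $q$. Lemma 5 at the point $s_W$ then yields

$$\sum_{(z,p,q)\text{ assigned to }W}\frac{w_z}{M_z^2S}\le32\ell. \tag{9}$$

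Now take a triple assigned to $W$ with $g\ge\gamma$. Its box consists of cells of $W$, so $g\le w(W)$. For each $j\le D(p,q)$ we also have $g\le2\varepsilon_j$. Therefore

$$g\,\Gamma\le G(W):=\sum_{j\le J:\ 2\varepsilon_j\ge\gamma}\frac2{\varepsilon_j}\min\{w(W),2\varepsilon_j\}\deg_j(W).$$

Applying Lemma 6 to each window length and each level,

$$\sum_WG(W)\le2\ell(J+1)\Big(14L+\frac{4\Delta}\gamma\Big)\le3100\,L\ell^2(J+1).$$

By (9), $\mathbf E[Z]\le(32\ell/\Delta)\sum_WG(W)$, which proves (8). By Markov's inequality, $Z$ exceeds $Z_0=8\cdot10^5L\ell^3(J+1)/\Delta$ with probability at most $1/8$.

**Conclusion.** With probability at least $5/8$, we have $g\ge\gamma$, the pair is balanced, and $Z\le Z_0$. On this event, (6) gives $S\ge\delta$, so (4) applies. The quantity inside the expectation in (7) is then at least $1/(3072Z_0)$.

To leave room for Appendix F, we use only that this event has probability at least $1/8$:

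$$\mathbb E[\Phi-\Phi']\ge\frac{\Delta}{4\cdot8\cdot3072\,Z_0}\ge\frac{10^{-11}\Delta^2}{L\ell^3(J+1)}.\qquad\square$$

## F. Proof of Theorem 2

Represent a pair $\{i,k\}$ by the placement $p=(i,k)$ and its mirror $\bar p=(k,i)$. A pairing becomes a recommendation whose value $\mu$ is twice the reward of the pairing.

An edge of the algorithm corresponds to two mirrored swaps $\{p,q\}$ and $\{\bar p,\bar q\}$, with $q\notin\{p,\bar p\}$. Both have gain $g(p,q)$, which is also the change in reward. The edges at the vertex containing $p$ are in bijection with these placements $q$. Greedy splitting works equally well with parallel edges. The proof of Lemma 2 therefore applies, with part 3 restricted to $q\ne\bar p$. An applied edge performs two disjoint swaps of crossing pairs.

Call a cell *idle* if $M_z\le1$. By Lemma 1, an idle cell stays idle. Set $\alpha_z=\beta_z=0$ on idle cells, and redefine

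$$\Delta=\sum_{z\text{ not idle}}w_zd_z\le L.$$

An idle cell with $d_z>0$ has $|A_z|=|B_z|=1$. Hence $z=(u,u)$, the set $B_z$ is the mirror of $A_z$, and exactly one pair joins $[u]$ to its complement. So $u$ is odd, and every pairing has $d_z\ge1$ at this cell. By Lemma 1, the gap between the best pairing and the leader is at most $\Delta/2$. The regret bound of Lemma 2 thus holds with the new $\Delta$.

Lemma 3 also holds, since the loads still sum to $\Delta$ and the values $\alpha_z,\beta_z$ still never increase. Lemma 5 is unchanged. In Lemma 6, if $W$ has an idle cell, then (5) gives $n(W)\le2\le|W|$. The term $(n(W)-|W|)_+$ then vanishes, so the lemma holds with the new $\Delta$.

In Appendix E, draw triples from non-idle cells only. The three probability bounds are proved exactly as before. If $q\ne\bar p$, the box of the crossing pair $(p,q)$ contains no idle cell. So (6) holds for such pairs, and (7) holds when restricted to them.

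Given $z$, the event $q=\bar p$ has probability at most $d_z/(|A_z||B_z|)=1/M_z\le1/2$. Excluding it as well leaves probability at least $5/8-1/2=1/8$, which is what Appendix E uses. Lemma 4 follows, and the proof of Theorem 1 applies with $K=L$. □

## G. Proof of Theorem 3

We use a standard change of measure. Draw a uniformly random injection $\sigma:[m]\to[L]$, and call its values *targets*. All observations are independent Bernoulli variables. The three constructions are as follows.

1. Let $m=\min(K,\lfloor L/4\rfloor)$, $\theta_i=\frac12+\epsilon\mathbb 1\{i\text{ is a target}\}$ and $\kappa_k=\mathbb 1\{k\le m\}$. A target is *served* when it is displayed at a position in $[m]$. Put $\pi=m/(L-m+1)$.
2. Let $m=2\lfloor L/8\rfloor$ and $\rho_{i,k}=\frac12+\epsilon\mathbb 1\{i\text{ and }k\text{ are targets}\}$. This satisfies (1) when the targets are numbered first. A target is served when it is paired with another target. Put $\pi=m/(L-m+1)$.
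3. Let $m=\lfloor L/4\rfloor$ and $\rho_{i,k}=\frac12+\epsilon\mathbb 1\{k\le m,\ i=\sigma(k)\}$. Target $\sigma(r)$ is served when it is displayed at position $r$. Swapping an unserved target into its position gains at least $\epsilon$, so every sub-optimal recommendation has an improving swap. Put $\pi=1/(L-m+1)$.

In each case $1/L\le\pi\le1/3$. Choose $\epsilon=1/(4\sqrt{\pi T})\le1/4$. Let $N_r$ be the number of iterations at which $\sigma(r)$ is served. The regret, averaged over $\sigma$, is at least

$$\frac\epsilon2\sum_{r=1}^m\big(T-\mathbb E[N_r]\big).$$

Fix $r$. Let $\mathbb P'$ be the joint law of $\sigma$ and the history when the observations treat $\sigma(r)$ as a non-target. Under $\mathbb P'$, given the other targets, $\sigma(r)$ is uniform on $L-m+1$ values and independent of the history. Hence $\mathbb E'[N_r]\le\pi T$.

The two models differ only through one observation at each iteration where $\sigma(r)$ is served. The chain rule gives

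$$\mathrm{KL}(\mathbb P',\mathbb P)=\mathbb E'[N_r]\,\mathrm{kl}\big(\tfrac12,\tfrac12+\epsilon\big)\le3\epsilon^2\pi T=\tfrac3{16}.$$

By Pinsker's inequality, $\mathbb E[N_r]\le T\big(1/3+\sqrt{3/32}\big)\le2T/3$. The average regret is thus at least

$$\frac{\epsilon mT}{6}=\frac m{24}\sqrt{T/\pi}.$$

Some $\sigma$ has at least this regret. Substituting the three choices of $m$ and $\pi$ gives the three bounds. □
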